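\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Zv}{\widetilde{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Key, Storage, and Privacy Trade-off for a Gaussian Identifier Under Adaptive Linear Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An identifier still exists after its helper data are published, so an eavesdropper can read those data and then decide how to measure it. We study this attack for an i.i.d.\ Gaussian identifier with noiseless enrollment. The eavesdropper takes noisy linear measurements with prescribed, bounded signal-to-noise ratios, in directions that she chooses adaptively. We determine the capacity regions of secret-key, storage, and privacy-leakage rates for generated and chosen secrets, under strong secrecy and with randomized encoders. One Gaussian auxiliary variable attains both regions, and a random orthonormal basis is an optimal attack. If she instead takes $\lambda n$ exact measurements of a length-$n$ identifier and privacy is unconstrained, the key capacity is half the binary divergence $d(\lambda\|\rho_1^2)$ for $\lambda<\rho_1^2$ and zero otherwise, where $\rho_1$ is the decoder's correlation coefficient.
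\end{abstract}

\section{Introduction}

In secret key-based authentication (SKA), a key is tied to a biometric or physical identifier and is later recovered from a noisy reading with the aid of public helper data. This is one-way key agreement \cite{ac} with a further constraint on what is revealed about the identifier. The trade-off between key and privacy was found in \cite{iw}, \cite{lhp}. Its two standard forms are the generated secret (GS) and chosen secret (CS) models. An eavesdropper with her own reading was added in \cite{kc}, \cite{gksc}, where the regions involve two auxiliary random variables (RVs).

Yachongka, Yagi, and Oohama \cite{yyo}, building on \cite{wo1}, showed that one auxiliary RV is enough for scalar Gaussian sources. Their reason is that of two scalar Gaussian channels, one is always a degraded version of the other. The result has been extended to noisy enrollment and less noisy channels \cite{yyoch}, and to finitely many unknown multi-antenna channels \cite{yc}. For key agreement from vector Gaussian sources with known statistics, see \cite{wo2}, \cite{lcv}. In all these works, the eavesdropper receives the output of a memoryless channel that she cannot steer.

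An identifier, however, is a lasting object, and its helper data are available from the day of enrollment. We therefore ask what remains of the regions in \cite{yyo} when the eavesdropper reads the helper data first and then chooses which linear combinations of the identifier to measure. Her instrument may be better than the decoder's in some directions and worse in others. Her channel is then in general neither memoryless nor degraded.

Related adversaries have been studied in channel coding. In the wiretap channel of type II, the eavesdropper picks a subset of the symbols \cite{ow}, \cite{gcp}. In \cite{hy}, she has an arbitrary channel matrix at each use of a Gaussian MIMO channel, and the bounds meet in degrees of freedom. Here she acts on the whole block, and we obtain exact rates. For an i.i.d.\ Gaussian identifier with noiseless enrollment, our contributions are the following:
\begin{itemize}
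\item We find the capacity regions of GS and CS models for every bounded profile of measurement signal-to-noise ratios (SNRs). A single code is strongly secure against all adaptive strategies.
\item We prove the converse against a nonadaptive eavesdropper who measures in a random orthonormal basis. The main step replaces degradedness: for any reliable and secure code of positive key rate, her observation says no more about the helper data than the decoder's does, up to $o(n)$ (Lemma \ref{lem:helper}).
\item We give the exact condition for a positive key rate, the exact condition under which finite storage attains the key capacity, and a closed form of that capacity for noiseless measurements.
\end{itemize}

Several of our tools come from elsewhere. Adding random measurements one at a time and applying a conditional central limit theorem is the method of Reeves and Pfister \cite{rp}. Treating mutual information as an approximate solution of a Hamilton--Jacobi equation follows Mourrat \cite{mourrat}. The formulas for rotationally invariant measurements in \cite{bmmk}, \cite{lfsw} assume independent signal coordinates. They do not apply here, because conditioning on helper data creates arbitrary dependence. Our achievability proof adapts the doubly exponential soft covering of \cite{gcp} and the quantization of channel matrices in \cite{hy} to adaptive measurements.

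When all the SNRs are equal, our regions reduce to \cite[Corollary 1]{yyo}.

\section{System Models and Problem Formulations}
\subsection{System Models}

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $X,Y,Z$ denote vectors of length $n$. The identifier is $X\sim\mathcal N(0,I_n)$. The decoder's reading has correlation coefficient $\rho_1$, with $0<\rho_1^2<1$, and is scaled as
\begin{align}
Y=\sqrt{\beta}\,X+N_y,\qquad \beta=\rho_1^2/(1-\rho_1^2).
\end{align}
All noises are standard Gaussian and independent.

In GS model, the encoder maps $X$ to helper data $J\in[1:M_J]$ and a key $S\in[1:M_S]$. In CS model, $S$ is uniform and independent of $X$, and the encoder maps $(X,S)$ to $J$. Encoders may use private randomness. The decoder forms $\widehat S$ from $(Y,J)$.

The eavesdropper's instrument is described, for each $n$, by SNRs $\bar q\ge q_1\ge\dots\ge q_n\ge0$. The bound $\bar q$ is fixed, and the empirical distribution of the $q_i$ converges weakly to a law $\nu$, called the \emph{profile}. She knows the code and has independent private randomness $\Omega$. For $i=1,\dots,n$, she chooses $a_i\in\mathbb R^n$ as a function of $(J,\Omega,Z_1,\dots,Z_{i-1})$ and receives
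\begin{align}
Z_i=\ip{a_i}{X}+N_i. \label{probe}
\end{align}
Such a rule is a \emph{strategy} if $(|a_1|^2,\dots,|a_n|^2)$ is always a permutation of $(q_1,\dots,q_n)$. The $a_i$ need not be orthogonal. We write $\Zv=(\Omega,Z)$.

The \emph{random-basis strategy} is $a_i=\sqrt{q_i}\,\theta_i$, where $\Omega=\Theta=(\theta_1,\dots,\theta_n)$ is Haar distributed on $SO(n)$. The eavesdropper of \cite{yyo} uses the coordinate basis with $q_i=\rho_2^2/(1-\rho_2^2)$ for all $i$.

\subsection{Problem Formulations}

\begin{Definition}\label{def1}
A tuple $(R_S,R_J,R_L)\in\mathbb R_+^3$ is achievable if, for every $\delta>0$ and all large $n$, some code satisfies the following for every strategy:
\begin{align}
\Pr\{\widehat S\ne S\}&\le\delta, \label{error}\\
\log M_S&\ge n(R_S-\delta),\\
\log M_J&\le n(R_J+\delta),\\
\log M_S-H(S|J,\Zv)&\le\delta, \label{secrecy}\\
I(X;J,\Zv)&\le n(R_L+\delta). \label{privacy}
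\end{align}
The closures of the sets of achievable tuples in GS and CS models are the capacity regions $\mathcal R_G$ and $\mathcal R_C$.
\end{Definition}

Condition \eqref{secrecy} asks for strong secrecy, as in \cite{yyo}, and also for a nearly uniform key.

\section{Statement of Main Results}

For $\alpha\in[0,1]$, let
\begin{align}
g_\alpha(x)=\frac12\log\frac{1+x}{1+\alpha x},\qquad x\ge0,
\end{align}
which is concave and nondecreasing in $x$. For $\alpha>0$, put
\begin{align}
K(\alpha)&=g_\alpha(\beta)-\int g_\alpha\,d\nu,\\
r(\alpha)&=\frac12\log\frac{1+\alpha\beta}{\alpha(1+\beta)},\qquad L_0=\int g_0\,d\nu .
\end{align}
The function $r$ decreases from $\infty$ to $r(1)=0$, and $K(1)=0$.

\begin{Theorem}\label{th1}
For every profile $\nu$ on $[0,\bar q]$,
\begin{align}
\mathcal R_G=\bigcup_{\alpha\in(0,1]}\{&(R_S,R_J,R_L)\in\mathbb R_+^3: R_S\le K(\alpha),\nonumber\\
&R_J\ge r(\alpha),\ R_L\ge r(\alpha)+L_0\}, \label{RG}\\
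\mathcal R_C=\bigcup_{\alpha\in(0,1]}\{&(R_S,R_J,R_L)\in\mathbb R_+^3: R_S\le K(\alpha),\nonumber\\
&R_J\ge r(\alpha)+K(\alpha),\nonumber\\
&R_L\ge r(\alpha)+L_0\}. \label{RC}
\end{align}
The regions are unchanged if only the random-basis strategy is allowed and the right-hand side of \eqref{secrecy} is relaxed to $n\delta$.
\qed
\end{Theorem}

Theorem \ref{th1} is proved in Appendix A. The next two corollaries are proved in Appendix B.

\begin{Corollary}\label{cor1}
In both models, a positive key rate is achievable if and only if
\begin{align}
\int\frac{q}{1+q}\,d\nu(q)<\rho_1^2. \label{positive}
\end{align}
Under \eqref{positive}, the supremum of the key rates is attained at finite storage and privacy-leakage rates if and only if $\int q\,d\nu(q)>\beta$. It then equals $K(\alpha^*)$, where $\alpha^*$ is the unique root in $(0,1)$ of $\int\frac{q-\beta}{1+\alpha q}\,d\nu(q)=0$.
\qed
\end{Corollary}

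\begin{Corollary}\label{cor2}
Let $0<\lambda<1$. Replace \eqref{probe} by $\lfloor\lambda n\rfloor$ adaptively chosen exact measurements $Z_i=\ip{a_i}{X}$, and drop \eqref{privacy}. The largest key rate of GS model at storage rate $R_J$ is
\begin{align}
\max_{\alpha\in(0,1]:\,r(\alpha)\le R_J}\Big\{g_\alpha(\beta)+\frac\lambda2\log\alpha\Big\}. \label{exact}
\end{align}
It is zero if $\lambda\ge\rho_1^2$. If $\lambda<\rho_1^2$, its maximum over $R_J$ is
\begin{align}
\frac12 d(\lambda\|\rho_1^2)=\frac\lambda2\log\frac{\lambda}{\rho_1^2}+\frac{1-\lambda}{2}\log\frac{1-\lambda}{1-\rho_1^2}, \label{div}
\end{align}
attained exactly when $R_J\ge\frac12\log(\rho_1^2/\lambda)$.
\qed
\end{Corollary}

Since $g_\alpha(\rho^2/(1-\rho^2))=-\frac12\log(\alpha\rho^2+1-\rho^2)$, a point mass $\nu$ gives the regions of \cite[Corollary 1]{yyo}. Those regions even survive when the eavesdropper may divide her total SNR freely and adaptively, subject only to $\sum_i|a_i|^2\le n\rho_2^2/(1-\rho_2^2)$. Indeed, our achievability proof uses the constraint on strategies only through \eqref{budget}, which then follows from Jensen's inequality. For a point mass, a positive key capacity is approached only as storage and leakage tend to infinity. Corollary \ref{cor1} shows that an uneven profile can make it saturate at finite rates.

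The converse cannot be obtained by letting the eavesdropper measure each coordinate with an independent SNR drawn from $\nu$ and known only to her. Take $\nu=(1-\lambda)\delta_0+\lambda\delta_q$ with $\lambda<1$, and keep only the reliable samples (cf.\ \cite{naito}) by setting $V=1\{|X_1|>c\}$ and $U=V\operatorname{sgn}X_1$. The achievable rate $I(U;\operatorname{sgn}Y_1|V)-I(U;\Zv_1|V)$ of \cite{ac} is then at least
\[
\Pr\{V=1\}\big((1-\lambda)\log2-o(1)\big)\quad\text{as }c\to\infty.
\]
Against this memoryless eavesdropper, the key capacity is thus positive for every $q$. Against the random basis, it vanishes once $\lambda q/(1+q)\ge\rho_1^2$. Non-Gaussian auxiliary RVs help in the first case, and Theorem \ref{th1} says that a random rotation removes all of their advantage.

\section{Conclusion}

We determined the key, storage, and privacy trade-off for a Gaussian identifier that is probed by adaptive linear measurements after its helper data are published. A single Gaussian auxiliary RV remains optimal without degradedness. Adaptivity and knowledge of the helper data give the eavesdropper no advantage in rate over a random basis. We have not treated noisy enrollment, or an eavesdropper whose adaptive probes are confined to single coordinates.

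\appendices
\section{Proof of Theorem \ref{th1}}
\subsection{Converse Part}

The eavesdropper uses the random-basis strategy. We interpolate between her observation and a white-noise observation, and show that certain inequalities between mutual informations propagate along the interpolation. The letter $C$ denotes constants that depend only on $\bar q$ and, in Lemma \ref{lem:helper}, on $R_J$.

\medskip
\noindent{\em Interpolation}:
For $0\le k\le n$ and $t\ge0$, let $P_k$ be the projection onto $\{\theta_1,\dots,\theta_k\}^\perp$, whose rank is $m=n-k$. Define
\begin{align*}
Q_{k,t}&=\sum_{i\le k}q_i\theta_i\theta_i^{\mathsf T}+tP_k,\\
T_{k,t}&=(\theta_1,\dots,\theta_k,\ Q_{k,t}^{1/2}X+N).
\end{align*}
Then $T_{0,\beta}$ is equivalent to $Y$, and $T_{n,t}$ to $\Zv$. By sufficiency, two observations $Q^{1/2}X+N$ and $Q'^{1/2}X+N'$ are together equivalent to one with matrix $Q+Q'$. We use this to couple observations whose matrices are ordered.

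A \emph{source} is a pair $(X,D)$, independent of $\Theta$ and the noises, in which $D$ takes finitely many values and $X\in\mathbb R^n$ has all moments finite and $\E|X|^2\le2n$. Here $X$ need not be Gaussian. Put
\begin{align*}
F_D(k,t)&=I(X;T_{k,t}|D),\\
\Sigma_{k,t}&=\Cov(P_kX|D,T_{k,t}).
\end{align*}
We write $F_D(n)$ for $F_D(n,t)$, which is free of $t$, and $F_\emptyset$ when $D$ is constant. Note that
\begin{align}
F_D-F_{DD'}=I(D';T_{k,t}|D). \label{diff}
\end{align}
The first two derivatives of mutual information in a Gaussian channel \cite{gsv}, \cite{pp}, applied conditionally to $P_kX$, give
\begin{align}
\partial_tF_D=\tfrac12\E\tr\Sigma_{k,t},\quad
\partial_t\E\tr\Sigma_{k,t}=-\E\tr\Sigma_{k,t}^2. \label{immse}
\end{align}
For $k<n$, $t\le q_{k+1}$, and $p\ge0$, define
\begin{align*}
\Psi_k(t,p)=\frac12\log\Big(1+\frac{2(q_{k+1}-t)p}{m}\Big).
\end{align*}
It is nonincreasing in $t$. In $p$, it is concave, nondecreasing, and $(\bar q/m)$-Lipschitz.

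\begin{Lemma}\label{lem:sub}
For every source, $k<n$, and $t\ge0$, the function $F=F_D$ satisfies
\begin{align}
&0\le\partial_tF(k,t)\le m,\nonumber\\
&|F(k+1,t)-F(k,t)|\le|q_{k+1}-t|. \label{lip}
\end{align}
If $t\le q_{k+1}$, then
\begin{align}
0\le F(k+1,t)-F(k,t)\le\Psi_k(t,\partial_tF(k,t)). \label{sub}
\end{align}
\end{Lemma}
\begin{proof}
The first bound follows from \eqref{immse} and $\E|P_kX|^2\le2m$. Let $\theta=\theta_{k+1}$ and $a=q_{k+1}-t$, so that $Q_{k+1,t}-Q_{k,t}=a\theta\theta^{\mathsf T}$. The two observations differ by one scalar measurement, which carries at most $\frac{|a|}2\E\ip\theta X^2\le|a|$ nats. For $a\ge0$, the increment is
\begin{align}
I(X;\sqrt a\ip\theta X+N_0\,|\,\theta,D,T_{k,t}). \label{incr}
\end{align}
This is at most $\frac12\E\log(1+a\theta^{\mathsf T}\Sigma_{k,t}\theta)$. Since $\E[\theta\theta^{\mathsf T}|D,T_{k,t}]=P_k/m$, Jensen's inequality gives \eqref{sub}.
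\end{proof}

We next reverse \eqref{sub} for sources whose information density
\[
\imath_{k,t}=\log\frac{dP_{X|D,T_{k,t}}}{dP_{X|D}}(X)
\]
is concentrated. Call a source \emph{$\epsilon$-regular} if $\big||X|^2-n\big|\le\epsilon n$ almost surely and $\E|\imath_{k,t}-F_D(k,t)|\le\epsilon n$ for all $k$ and all $t\le\bar q+1$. For $\kappa\in(0,\frac12)$, set
\[
\eta=\kappa^2,\qquad \partial^\eta F(k,t)=\frac{F(k,t+\eta)-F(k,t)}{\eta}.
\]
Call $F$ \emph{$\kappa$-steep} if, for all $k\le(1-\kappa)n$ and $t\le q_{k+1}$,
\begin{align}
F(k+1,t)-F(k,t)\ge\Psi_k(t,\partial^\eta F(k,t))-\kappa. \label{steep}
\end{align}

\begin{Lemma}\label{lem:super}
For each $\kappa$ there are $\epsilon>0$ and $n_0$ such that $F_D$ is $\kappa$-steep for every $\epsilon$-regular source with $n\ge n_0$.
\end{Lemma}
\begin{proof}
Take any sequence of $\epsilon$-regular sources and admissible $(k,t)$ with $n\to\infty$ and $\epsilon\to0$. It suffices to prove \eqref{steep} with $o(1)$ in place of the last term $\kappa$. We have $m\ge\kappa n$ and may assume $|X|^2\le2n$.

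By \eqref{immse}, $\int_0^\infty\E\tr\Sigma_{k,t+u}^2\,du\le2n$. So for some $u\in[0,n^{-1/2}]$, the matrix $\Sigma=\Sigma_{k,t+u}$ satisfies
\begin{align}
\E\tr\Sigma^2\le2n^{3/2}. \label{hs}
\end{align}
Let $\mathcal G=(D,T_{k,t+u})$ and $v=\tr\Sigma/m\le2/\kappa$. Conditioning reduces entropy, so \eqref{incr} is at least
\[
I_*=I(X;\sqrt a\ip\theta X+N_0\,|\,\theta,\mathcal G).
\]

{\em Step 1: $I_*\ge\frac12\E\log(1+av)-o(1)$.}
Let $b=\E[P_kX|\mathcal G]$ and $\xi=P_kX-b$, and let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal G$. Then $|\xi|^2\le8n$ and
\[
|\xi|^2=|P_kX|^2-|b|^2-2\ip b\xi .
\]
Since $P_k$ is a uniformly random projection independent of $X$, the ratio $|P_kX|^2/|X|^2$ has mean $m/n$ and variance at most $1/n$. Hence $\E\big||P_kX|^2-m\big|=o(n)$. By \eqref{hs},
\[
\E\ip b\xi^2\le2n\,\E\|\Sigma\|=o(n^2),\quad \E\ip\xi{\xi'}^2=o(n^2).
\]
Thus $|\xi|^2$ is within $o(n)$ in $L^1$ of a function of $\mathcal G$, and therefore of its conditional mean $mv$. It follows that $|\xi|^2/m-v$ and $|\xi-\xi'|^2/m-2v$ tend to zero in $L^1$.

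We now argue as in \cite{df}. Given $(\mathcal G,\xi,\xi')$, the vector $\theta$ is uniform on the unit sphere of the range of $P_k$. For $y$ in that range with $|y|^2=O(m)$, we have $\E_\theta e^{i\ip\theta y}=e^{-|y|^2/(2m)}+o(1)$ uniformly. Let $\chi(\omega)=\E[e^{i\omega\ip\theta\xi}|\theta,\mathcal G]$. Expanding the square and using $\E|\chi(\omega)|^2=\E e^{i\omega\ip\theta{\xi-\xi'}}$, we get
\[
\E\int|\chi(\omega)-e^{-\omega^2v/2}|^2e^{-\omega^2}d\omega\to0.
\]
So the L\'evy distance between the conditional law of $\ip\theta\xi$ and $\mathcal N(0,v)$ tends to zero in probability. Mutual information is nonnegative and weakly lower semicontinuous, and $(a,v)$ stays in a compact set. This proves Step 1.

{\em Step 2: a lower bound on $v$.}
Given the value of $\mathcal G$, a further observation $\sqrt\eta P_kX+N'$ carries at most $\frac\eta2\tr\Sigma$ nats. That is,
\[
\tfrac12\eta mv\ge\E[\imath_{k,t+u+\eta}-\imath_{k,t+u}\,|\,\mathcal G].
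\]
By regularity and \eqref{lip}, the right-hand side is within $2\epsilon n+2\sqrt n$ of $\eta\,\partial^\eta F_D(k,t)$ in $L^1$. Hence $\E(2\partial^\eta F_D(k,t)/m-v)_+\to0$. With Step 1, this gives $I_*\ge\Psi_k(t,\partial^\eta F_D(k,t))-o(1)$.
\end{proof}

The next lemma is a maximum principle of the kind used for monotone difference schemes \cite{cl}.

\begin{Lemma}\label{lem:comp}
Let $F=F_D$ be $\kappa$-steep, and let $n\ge\bar q/\kappa^3$. Let $B=\min_i(F_i+c_i)$, where the $F_i$ belong to finitely many arbitrary sources and the $c_i$ are constants. Then
\[
F(n)-B(n)\ge\min_{0\le t\le\bar q}\{F(0,t)-B(0,t)\}-C\kappa n.
\]
\end{Lemma}
\begin{proof}
The function $B$ inherits \eqref{lip}, with the derivative taken almost everywhere. Where $B(k,\cdot)$ is differentiable, a branch attaining the minimum has the same derivative. So $B$ also satisfies the upper bound in \eqref{sub} for almost every $t\le q_{k+1}$.

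Let $\bar B(k,t)=\kappa^{-1}\int_t^{t+\kappa}B(k,u)\,du$. Then $|\bar B-B|\le\kappa n$, and $\partial_t\bar B$ is $(m/\kappa)$-Lipschitz in $t$. For $t\le q_{k+1}-\kappa$, monotonicity and concavity of $\Psi_k$ give
\begin{align}
\bar B(k+1,t)-\bar B(k,t)\le\Psi_k(t,\partial_t\bar B(k,t)). \label{barB}
\end{align}
Put $G=F-\bar B$, $q_0=\bar q$, and $\Delta_k=\min_{0\le t\le q_k}G(k,t)$. Let $t$ attain $\Delta_{k+1}$. Since $t\le q_{k+1}\le q_k$, the number $x=G(k,t)-\Delta_k$ is nonnegative. There are three cases.

If $k>(1-\kappa)n$, then $F(k+1,t)\ge F(k,t)$ and \eqref{lip} give $\Delta_{k+1}\ge\Delta_k-(\bar q+1)$. If $t>q_{k+1}-\kappa$, the same two facts give $\Delta_{k+1}\ge\Delta_k-\kappa$.

Otherwise $t+\eta\le q_k$, so $G(k,t+\eta)\ge\Delta_k$ and
\[
\partial^\eta F(k,t)\ge\partial_t\bar B(k,t)-\kappa m-x/\eta.
\]
By \eqref{steep}, \eqref{barB}, and the Lipschitz bound on $\Psi_k$,
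\begin{align*}
\Delta_{k+1}&\ge\Delta_k+x-\kappa-\frac{\bar q}{m}\Big(\kappa m+\frac x\eta\Big)\\
&\ge\Delta_k-(1+\bar q)\kappa,
\end{align*}
because $m\eta\ge\kappa^3n\ge\bar q$. Summing over $k$ gives $\Delta_n\ge\Delta_0-C\kappa n$, and the lemma follows.
\end{proof}

A code may behave differently on different parts of the source space, so $(X,J)$ need not be regular. We split it into regular pieces by slicing the information spectrum (cf.\ \cite{han}).

\begin{Lemma}\label{lem:slice}
For each $\epsilon\in(0,1)$ there are $M$ and $n_0$ with the following property. If $n\ge n_0$, $X\sim\mathcal N(0,I_n)$, and $J$ takes finitely many values, then there is a function $W$ of $(X,J)$ with at most $M$ values such that $\Pr\{W\text{ is good}\}\ge1-C\epsilon$. Here $w$ is good if $\Pr\{W=w\}\ge\epsilon/M$ and the law of $(X,J)$ given $W=w$ is $C\epsilon$-regular.
\end{Lemma}
\begin{proof}
Take $D=J$ and $t\le\bar q+1$. Write $Q_{k,t}^{1/2}=\Theta\Gamma\Theta^{\mathsf T}$ with $\Gamma$ diagonal, and let $N'=\Theta^{\mathsf T}N$ and $y_x=\Gamma\Theta^{\mathsf T}(X-x)$. Then
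\[
\imath_{k,t}=-\log\int e^{-|y_x|^2/2-\ip{N'}{y_x}}P_{X|J}(dx|J).
\]
Its gradients in $N'$ and $\Theta$ are posterior averages. A posterior sample $X'$ has the same marginal law as $X$, so
\begin{align*}
\E|\nabla_{N'}\imath_{k,t}|^2&\le C\,\E|X-X'|^2\le Cn,\\
\E\|\nabla_\Theta\imath_{k,t}\|_{\rm F}^2&\le C\,\E\big[|X-X'|^4+|N'|^4\big]\le Cn^2.
\end{align*}
The Gaussian measure satisfies a Poincar\'e inequality with constant $1$. The Haar measure on $SO(n)$ satisfies one with constant $C/n$ in the Frobenius metric \cite[Ch.~5]{meckes}. With $\bar\imath_{k,t}=\E[\imath_{k,t}|X,J]$, these give
\begin{align}
\E|\imath_{k,t}-\bar\imath_{k,t}|\le C\sqrt n. \label{conc}
\end{align}
Moreover, $\bar\imath_{k,t}$ is a divergence, hence nonnegative, and its mean is at most $Cn$.

Consider the grid on which $k$ is a multiple of $\lceil\epsilon n\rceil$ and $t\le\bar q+1$ is a multiple of $\epsilon$. It has at most $C\epsilon^{-2}$ points. Set $W=*$ if $\big||X|^2-n\big|>\epsilon n$ or if $\bar\imath_{k,t}>n\epsilon^{-3}$ at some grid point. By Markov's inequality, this has probability at most $C\epsilon$ for large $n$. Otherwise, let $W$ list the integers $\lfloor\bar\imath_{k,t}/(\epsilon n)\rfloor$ over the grid. The number of values is bounded by some $M$ free of $n$. The values of probability below $\epsilon/M$ have total probability at most $\epsilon$. We show that every other value $w\ne*$ is good.

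By Bayes' rule, the information density of the source conditioned on $W=w$ is
\[
\imath^w_{k,t}=\imath_{k,t}-\log\frac{\Pr\{W=w|J,T_{k,t}\}}{\Pr\{W=w|J\}},
\]
so $\E|\imath^W_{k,t}-\imath_{k,t}|\le2\log M$. By \eqref{conc}, at a grid point $\imath^w_{k,t}$ is within
\[
\epsilon n+(C\sqrt n+2\log M)M/\epsilon
\]
of a constant, in $L^1$ of the conditional law. Its mean absolute deviation is thus at most $3\epsilon n$ for large $n$.

It remains to leave the grid. For two ordered matrices, the difference of the coupled densities is a conditional information density. Its negative part has mean at most $1$. So if the mutual informations differ by $f$, the mean absolute deviations differ by at most $2f+2$. Any $(k,t)$ is reached from the grid by at most $\epsilon n$ unit steps in $k$ and one step of length at most $\epsilon$ in $t$. Each step joins ordered matrices, and by \eqref{lip} the total change is at most $C\epsilon n$.
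\end{proof}

\noindent{\em Analysis of Helper Data}:
Consider a sequence of codes, in either model, that achieves $(R_S,R_J,R_L)$ with $n\delta$ on the right of \eqref{secrecy}. Since $I(S;Y|J)\le I(X;Y)$, Fano's inequality gives
\[
\log M_S-o(n)\le H(S|J)\le I(X;Y)+1+o(1)\log M_S.
\]
Hence $\log M_S=O(n)$, and
\begin{align}
H(S|J,Y)=o(n),\quad \log M_S-H(S|J,\Zv)=o(n). \label{code}
\end{align}

\begin{Lemma}\label{lem:helper}
If $R_S>0$, then $I(J;\Zv)\le I(J;Y)+o(n)$.
\end{Lemma}
\begin{proof}
Fix a small $\kappa$. Apply Lemma \ref{lem:slice} with $\epsilon\le\kappa$ so small that Lemma \ref{lem:super} covers $C\epsilon$-regular sources. Condition on a good value $W=w$, and mark the conditional informations and entropies by a subscript $w$. Since $W$ is a function of $(X,J)$, the basis and the noises keep their laws and remain independent of $(X,J,S)$.

Form $F_\emptyset$, $F_J$, and $F_{JS}$ under the conditional law. The function $F_J$ is $\kappa$-steep. Let
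\[
B=\min\{F_\emptyset-I_w(J;Y),\ F_{JS}+I_w(S;Y|J)\}.
\]
For $t\le\beta$, data processing gives $I_w(J;T_{0,t})\le I_w(J;Y)$. For $t\ge\beta$, it gives $I_w(S;T_{0,t}|J)\ge I_w(S;Y|J)$. By \eqref{diff}, $F_J(0,t)\ge B(0,t)$ in both cases. Lemma \ref{lem:comp} yields $F_J(n)\ge B(n)-C\kappa n$. By \eqref{diff} again, at least one of the following holds:
\begin{align}
I_w(J;\Zv)&\le I_w(J;Y)+C\kappa n, \label{alt1}\\
H_w(S|J,\Zv)&\le H_w(S|J,Y)+C\kappa n. \label{alt2}
\end{align}

The quantities $H_w(S|J,Y)$ and $\log M_S-H_w(S|J,\Zv)$ are nonnegative for all $w$. By \eqref{code} and $H(W)\le\log M$, their averages over $w$ are $o(n)$. So both are $o(n)$ uniformly over the good values. If $C\kappa<R_S$, this excludes \eqref{alt2} for large $n$.

Average \eqref{alt1} over the good values, and use $I_w(J;\Zv)\le\log M_J$ for the others. This gives $I(J;\Zv|W)\le I(J;Y|W)+C\kappa n$. Removing $W$ changes each side by at most $\log M$. As $\kappa$ can be arbitrarily small, the lemma follows.
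\end{proof}

The last lemma uses the single-crossing property of the mean-square error \cite{gwsv}, which we rederive in the form needed.

\begin{Lemma}\label{lem:gauss}
Let $(X,U)$ be a source with $X\sim\mathcal N(0,I_n)$. There is $\alpha\in(0,1]$ such that
\begin{align}
I(U;X|Y)&\ge nr(\alpha), \label{ext1}\\
I(U;Y)-I(U;\Zv)&\le nK(\alpha)+o(n), \label{ext2}
\end{align}
where the term $o(n)$ is uniform in $U$.
\end{Lemma}
\begin{proof}
Let $v(t)=\frac1n\E\tr\Cov(X|U,T_{0,t})>0$. By \eqref{immse} and the Cauchy--Schwarz inequality, $v'\le-v^2$. So $1/v(t)-t$ is nondecreasing, and it starts at $1/v(0)\ge1$. Define $\alpha$ by $1/\alpha=1/v(\beta)-\beta$. Then
\begin{align}
(t-\beta)\Big(v(t)-\frac{\alpha}{1+\alpha t}\Big)\le0\quad\text{for all }t\ge0. \label{cross}
\end{align}
Since $I(U;X|Y)\ge I(U;T_{0,t})-I(U;Y)$ for every $t$,
\begin{align*}
I(U;X|Y)&\ge\frac n2\int_\beta^\infty\Big(\frac1{1+t}-v(t)\Big)dt\\
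&\ge\frac n2\int_\beta^\infty\Big(\frac1{1+t}-\frac\alpha{1+\alpha t}\Big)dt=nr(\alpha).
\end{align*}

The source $\mathcal N(0,\alpha I_n)$ with constant $D$ has the function
\[
\Phi_\alpha(k,t)=\frac12\sum_{i\le k}\log(1+\alpha q_i)+\frac m2\log(1+\alpha t).
\]
It attains the upper bound in \eqref{sub} and is concave in $t$, so it is $\kappa$-steep for every $\kappa$. By \eqref{cross}, $\Phi_\alpha(0,t)-F_U(0,t)$ is smallest at $t=\beta$. Lemma \ref{lem:comp} with $B=F_U$ gives
\[
F_U(n)-F_U(0,\beta)\le\Phi_\alpha(n)-\Phi_\alpha(0,\beta)+o(n).
\]
Add $\Phi_1(0,\beta)-\Phi_1(n)$ to both sides. By \eqref{diff}, the left becomes $I(U;Y)-I(U;\Zv)$. The right becomes $ng_\alpha(\beta)-\sum_ig_\alpha(q_i)+o(n)$. The $g_\alpha$ are uniformly Lipschitz, so this is $nK(\alpha)+o(n)$ uniformly in $\alpha$.
\end{proof}

\noindent{\em Bounds on the Rates}:
If $R_S=0$, then $\alpha=1$ works, because $I(X;J,\Zv)\ge I(X;\Zv)=nL_0+o(n)$. Let $R_S>0$, and let $\alpha_n$ be given by Lemma \ref{lem:gauss} for $U=(J,S)$. Then
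\begin{align*}
\log M_S&\overset{\rm(a)}\le I(S;Y|J)-I(S;\Zv|J)+o(n)\\
&\overset{\rm(b)}\le I(U;Y)-I(U;\Zv)+o(n)\\
&\le nK(\alpha_n)+o(n),
\end{align*}
where (a) is \eqref{code} and (b) is Lemma \ref{lem:helper}. By \eqref{code} and \eqref{ext1},
\begin{align*}
\log M_J\ge I(J;X|Y)&\ge I(U;X|Y)-H(S|J,Y)\\
&\ge nr(\alpha_n)-o(n).
\end{align*}
The Markov chain $J-X-(Y,\Zv)$ and Lemma \ref{lem:helper} give
\begin{align*}
I(X;J,\Zv)&=I(X;\Zv)+I(J;X)-I(J;\Zv)\\
&\ge nL_0+I(J;X|Y)-o(n)\\
&\ge nL_0+nr(\alpha_n)-o(n).
\end{align*}
Since $r(\alpha_n)$ is bounded, $\alpha_n$ has a limit point $\alpha\in(0,1]$, and the tuple lies in \eqref{RG}.

In CS model, $S$ is uniform and independent of $(X,Y)$, so
\begin{align*}
\log M_J&\ge I(J;S|Y)+I(J;X|S,Y)\\
&=\log M_S-o(n)+I(U;X|Y).
\end{align*}
Thus $R_J\ge R_S+r(\alpha)$. Increase $\alpha$ until $K(\alpha)=R_S$. This only decreases $r(\alpha)$, so the tuple lies in \eqref{RC}. Both sets are closed, which completes the converse.
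\qed

\subsection{Achievability}

All our bounds will be uniform over deterministic strategies, so we may condition on $\Omega$. Once $J=j$ is also fixed, a strategy $\pi$ assigns to each $z\in\mathbb R^n$ the matrix $A=A(z)$ with rows $a_i(z_1,\dots,z_{i-1})$. For concave $g$ and positive semidefinite $G$, Jensen's inequality gives $\tr g(G)\le\sum_ig(G_{ii})$. Hence, for all $\alpha\in[0,1]$,
\begin{align}
\tr g_\alpha(AA^{\mathsf T})\le\sum_ig_\alpha(q_i),\qquad\|A\|_{\rm F}^2\le n\bar q. \label{budget}
\end{align}
Let $\varphi(\cdot\,;\Sigma)$ be the density of $\mathcal N(0,\Sigma)$. Given $X=x$, the density of $Z$ is $\varphi(z-A(z)x;I)$. Integrating over $x$ with $z$ fixed, we find that the densities of $Z$ under $X\sim\mathcal N(0,I)$ and $X\sim\mathcal N(u,\alpha I)$ are
\begin{align*}
p_\pi(z)&=\varphi(z;I+A(z)A(z)^{\mathsf T}),\\
p_\pi(z|u)&=p_\pi(z)\Lambda(u;A(z),z),
\end{align*}
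where
\[
\Lambda(u;A,z)=\frac{\varphi(z-Au;I+\alpha AA^{\mathsf T})}{\varphi(z;I+AA^{\mathsf T})}.
\]
So the strategy enters the likelihood ratio only through the finite-dimensional parameter $(A,z)$.

Each of these densities is a product of Gaussian densities of $z_i$ whose means and variances depend only on $z_1,\dots,z_{i-1}$ (and on $u$). The standardized residuals are therefore i.i.d.\ standard Gaussian. Their sums of squares are
\begin{align*}
\chi_1&=Z^{\mathsf T}(I+AA^{\mathsf T})^{-1}Z,\\
\chi_\alpha&=(Z-Au)^{\mathsf T}(I+\alpha AA^{\mathsf T})^{-1}(Z-Au).
\end{align*}
Thus $\chi_1$ under $p_\pi$, and $\chi_\alpha$ under $p_\pi(\cdot|u)$, are chi-square with $n$ degrees of freedom.

For constant $(J,S)$, this gives $I(X;Z)=\E\tr g_0(AA^{\mathsf T})\le nL_0+o(n)$, which settles $R_S=0$. Now fix $\alpha$ with $K(\alpha)>0$ and $\gamma\in(0,K(\alpha)/3)$. Let $I_Z=\int g_\alpha\,d\nu$ and
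\begin{gather*}
M_J=\lceil e^{n(r(\alpha)+2\gamma)}\rceil,\quad M_S=\lceil e^{n(K(\alpha)-3\gamma)}\rceil,\\
M_0=\lceil e^{n(I_Z+2\gamma)}\rceil .
\end{gather*}
We call a quantity \emph{negligible} if it is at most $e^{-cn}$ for large $n$, with $c>0$ and the threshold on $n$ independent of the strategy. Distances between laws are in total variation.

\medskip
\noindent{\em Generation of Codebook}:
Draw $u_{jsl}$ independently from $\mathcal N(0,(1-\alpha)I_n)$ for $j\le M_J$, $s\le M_S$, and $l\le M_0$. Under the \emph{ideal law}, the index $(j,s,l)$ is uniform and $X\sim\mathcal N(u_{jsl},\alpha I_n)$.

\medskip
\noindent{\em Encoding}:
Given $X$, draw $(j,s,l)$ from its posterior under the ideal law, as in \cite{cuff}. Output $J=j$ and $S=s$.

\medskip
\noindent{\em Decoding}:
Given $(Y,J)$, find the maximum-likelihood pair $(s,l)$ under the ideal law, and output $s$.

\begin{Lemma}\label{lem:cover}
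With probability tending to one over the codebook, the distance between $M_0^{-1}\sum_lp_\pi(\cdot|u_{jsl})$ and $p_\pi$ is negligible simultaneously for all $j$, $s$, and $\pi$.
\end{Lemma}
\begin{proof}
Let $U\sim\mathcal N(0,(1-\alpha)I_n)$, $\Lambda_*=e^{n(I_Z+\gamma)}$, $\tau=e^{-n\gamma/4}$, and
\[
\bar\Lambda(u;A,z)=\min\{\Lambda(u;A,z),\Lambda_*\}\,1\{|u|\le n\}.
\]
For fixed $(A,z)$, we have $\E\Lambda(U;A,z)=1$ and so $\E\bar\Lambda^2\le\Lambda_*$. By the Chernoff bound for the lower tail of nonnegative RVs, an average of $M_0$ independent copies of $\bar\Lambda$ is below $\E\bar\Lambda-\tau$ with probability at most
\[
\exp\{-M_0\tau^2/(2\Lambda_*)\}\le\exp\{-e^{n\gamma/2}/2\}.
\]
Let $\mathcal K=\{(A,z):\|A\|_{\rm F}^2\le n\bar q,\ |z|\le n^2\}$. On this convex set, the gradient of $\log\Lambda$ in $(A,z)$ is bounded by a polynomial in $n$ when $|u|\le n$. So $\bar\Lambda$ is $e^{O(n)}$-Lipschitz, and a net of $e^{O(n^3)}$ points approximates it within $\tau$ for every $u$. A union bound over the net and over $(j,s)$ shows that, with probability tending to one,
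\begin{align}
\frac1{M_0}\sum_l\Lambda(u_{jsl};A,z)\ge\E\bar\Lambda(U;A,z)-3\tau \label{net}
\end{align}
for all $j$, $s$, and $(A,z)\in\mathcal K$.

Assume \eqref{net} and fix any $\pi$. The distance in question is
\begin{align*}
&\int p_\pi(z)\Big(1-\frac1{M_0}\sum_l\Lambda(u_{jsl};A(z),z)\Big)_+dz\\
&\le3\tau+\Pr\{|Z|>n^2\}+\int p_\pi(z)\,\E[\Lambda-\bar\Lambda]\,dz\\
&\le3\tau+\Pr\{|Z|>n^2\}+\Pr\{|U|>n\}+\Pr\{\Lambda>\Lambda_*\}.
\end{align*}
Here the probabilities refer to the Gaussian $U$ and $Z\sim p_\pi(\cdot|U)$, so they no longer involve the codebook. The first two are negligible, since $|Z|\le\sqrt{n\bar q}\,|X|+|N|$ with $X\sim\mathcal N(0,I_n)$. For the third, write
\[
\log\Lambda=\tr g_\alpha(AA^{\mathsf T})+(\chi_1-\chi_\alpha)/2.
\]
By \eqref{budget}, for large $n$ the event $\Lambda>\Lambda_*$ forces $\chi_1-\chi_\alpha>n\gamma$. Its probability is negligible by chi-square tail bounds.
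\end{proof}

\noindent{\em Analysis of Error Probability}:
The whole codebook has rate $\frac12\log(1/\alpha)+\gamma+o(1)$, above the mutual information of the test channel. By soft covering \cite{hayashi}, \cite{cuff}, the expected distance between the ideal law of $X$ and $\mathcal N(0,I_n)$ is then negligible. For fixed $j$, the codewords have rate $g_\alpha(\beta)-\gamma+o(1)$, below the mutual information of the channel from the codeword to $Y$. By the random coding bound, the expected ideal error probability is negligible.

By Markov's inequality, some codebook has both properties and satisfies Lemma \ref{lem:cover}. Fix it. The actual and ideal systems differ only in the marginal law of $X$, so their joint laws are at negligible distance for every strategy. In particular, \eqref{error} holds.

\medskip
\noindent{\em Analysis of Secrecy-Leakage}:
Let $\pi_j$ be the strategy used when $J=j$. By Lemma \ref{lem:cover}, the actual law of $(S,J,Z)$ is within a negligible distance $\tau_n$ of the law
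\begin{align}
p_{\pi_j}(z)/(M_SM_J). \label{ref}
\end{align}
Hence the conditional law of $S$ given $(J,Z)$ is on average within $2\tau_n$ of uniform. Coupling, Fano's inequality, and concavity of the binary entropy $H_b$ give
\[
\log M_S-H(S|J,Z)\le2\tau_n\log M_S+H_b(2\tau_n)\to0.
\]

\noindent{\em Analysis of Privacy-Leakage}:
Since $h(Z|X,J)=\frac n2\log2\pi e$ and $h(Z|J)\le-\E\log p_{\pi_J}(Z)$,
\[
I(X;Z|J)\le\E\tr g_0(AA^{\mathsf T})+(\E\chi_1-n)/2.
\]
The variable $\chi_1\le|Z|^2$ is a function of $(J,Z)$ and has mean $n$ under \eqref{ref}. Its second moment is polynomially bounded under both \eqref{ref} and the actual law. The Cauchy--Schwarz inequality therefore gives $\E\chi_1=n+o(1)$. By \eqref{budget},
\begin{align*}
I(X;J,Z)&\le\log M_J+I(X;Z|J)\\
&\le n(r(\alpha)+2\gamma+L_0)+o(n).
\end{align*}
Letting $\gamma\to0$ proves achievability for GS model.

For CS model with chosen key $S'$, append $J'=S+S'\bmod M_S$ to the helper data. This adds $\log M_S$ to the storage. The pad $J'$ is independent of $(X,J,S)$, so a strategy that depends on it is a randomized strategy against the GS code. The constraints then follow from
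\begin{align*}
H(S'|J,J',\Zv)&=H(S|J,J',\Zv),\\
I(X;J,J',\Zv)&=I(X;J,\Zv|J').
\end{align*}
This completes the proof of Theorem \ref{th1}.
\qed

\section{Proofs of Corollaries \ref{cor1} and \ref{cor2}}

For Corollary \ref{cor1}, define on $[0,1]$
\[
\psi(\alpha)=\int\frac{(q-\beta)(1+\alpha\beta)}{1+\alpha q}\,d\nu(q).
\]
Then $K'(\alpha)=\psi(\alpha)/(2(1+\alpha\beta)^2)$, and
\begin{align*}
\psi'(\alpha)&=-\int\frac{(q-\beta)^2}{(1+\alpha q)^2}\,d\nu(q)\le0,\\
\psi(1)&=(1+\beta)^2\Big(\int\frac q{1+q}\,d\nu(q)-\rho_1^2\Big).
\end{align*}
If $\psi(1)\ge0$, then $K$ is nondecreasing and $K\le K(1)=0$. If $\psi(1)<0$, then $K>0$ just below $1$, and $\psi$ is strictly decreasing. In that case $K$ attains its supremum over $(0,1]$ exactly when $\psi(0)=\int q\,d\nu-\beta>0$, and it does so at the root of $\psi$.
\qed

For Corollary \ref{cor2}, exact measurements can simulate the profile $(1-\lambda)\delta_0+\lambda\delta_q$ for every $q$. The key and storage bounds in Appendix A do not use \eqref{privacy}. As $q\to\infty$, $g_\alpha(q)\to\frac12\log(1/\alpha)$ uniformly on $\{\alpha:r(\alpha)\le R_J\}$. So \eqref{exact} is an upper bound.

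For achievability, apply the Gram--Schmidt process to the $a_i$, replacing a dependent direction by a new one. The original view is a function of the resulting view, so we may assume $AA^{\mathsf T}=I$. Then $p_\pi(z)=\varphi(z;I)$ and $p_\pi(z|u)=\varphi(z-A(z)u;\alpha I)$ on $\mathbb R^{\lfloor\lambda n\rfloor}$, and
\[
\log\Lambda=\frac{\lfloor\lambda n\rfloor}2\log\frac1\alpha+\frac{|z|^2}2-\frac{|z-Au|^2}{2\alpha}.
\]
Again $\E\Lambda(U;A,z)=1$, the gradient is polynomially bounded, and $|Z|^2$ and $|Z-AU|^2/\alpha$ are chi-square, now with $\lfloor\lambda n\rfloor$ degrees of freedom. Hence Lemma \ref{lem:cover} holds with $I_Z=\frac\lambda2\log(1/\alpha)$ and a net chosen among matrices with orthonormal rows. The analyses of error probability and secrecy-leakage are unchanged.

Finally, the derivative of the objective in \eqref{exact} has the sign of $\lambda-\alpha\beta/(1+\alpha\beta)$. If $\lambda\ge\rho_1^2$, the maximum is zero, at $\alpha=1$. Otherwise, the unique maximizer over $(0,1]$ is $\alpha^*=\lambda/((1-\lambda)\beta)$. Substitution gives \eqref{div} and $r(\alpha^*)=\frac12\log(\rho_1^2/\lambda)$.
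\qed

\begin{thebibliography}{99}
\bibitem{ac} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography---Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 4, 1993.
\bibitem{iw} T. Ignatenko and F. M. J. Willems, ``Biometric systems: Privacy and secrecy aspects,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 4, no. 4, 2009.
\bibitem{lhp} L. Lai, S.-W. Ho, and H. V. Poor, ``Privacy--security trade-offs in biometric security systems---Part I: Single use case,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 6, no. 1, 2011.
\bibitem{kc} K. Kittichokechai and G. Caire, ``Secret key-based identification and authentication with a privacy constraint,'' arXiv:1508.01295.
\bibitem{gksc} O. G\"unl\"u, K. Kittichokechai, R. F. Schaefer, and G. Caire, ``Controllable identifier measurements for private authentication with secret keys,'' arXiv:1804.01430.
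\bibitem{yyo} V. Yachongka, H. Yagi, and Y. Oohama, ``Secret key-based authentication with passive eavesdropper for scalar Gaussian sources,'' arXiv:2202.10018.
\bibitem{wo1} S. Watanabe and Y. Oohama, ``Secret key agreement from correlated Gaussian sources by rate limited public communication,'' \emph{IEICE Trans. Fundamentals}, vol. E93-A, no. 11, 2010.
\bibitem{yyoch} V. Yachongka, H. Yagi, and H. Ochiai, ``Secret-key agreement using physical identifiers for degraded and less noisy authentication channels,'' arXiv:2208.10478.
\bibitem{yc} V. Yachongka and R. A. Chou, ``Secret-key generation from private identifiers under channel uncertainty,'' arXiv:2503.08632.
\bibitem{wo2} S. Watanabe and Y. Oohama, ``Secret key agreement from vector Gaussian sources by rate limited public communication,'' arXiv:1009.5760.
\bibitem{lcv} J. Liu, P. Cuff, and S. Verd\'u, ``Key capacity with limited one-way communication for product sources,'' arXiv:1405.7441.
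\bibitem{ow} L. H. Ozarow and A. D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol. 63, no. 10, 1984.
\bibitem{gcp} Z. Goldfeld, P. Cuff, and H. H. Permuter, ``Semantic-security capacity for wiretap channels of type II,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 7, 2016.
\bibitem{hy} X. He and A. Yener, ``MIMO wiretap channels with arbitrarily varying eavesdropper channel states,'' arXiv:1007.4801.
\bibitem{rp} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 4, 2019.
\bibitem{mourrat} J.-C. Mourrat, ``Hamilton--Jacobi equations for mean-field disordered systems,'' \emph{Ann. H. Lebesgue}, vol. 4, 2021.
\bibitem{bmmk} J. Barbier, N. Macris, A. Maillard, and F. Krzakala, ``The mutual information in random linear estimation beyond i.i.d.\ matrices,'' arXiv:1802.08963.
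\bibitem{lfsw} Y. Li, Z. Fan, S. Sen, and Y. Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' arXiv:2212.10624.
\bibitem{naito} M. Naito, S. Watanabe, R. Matsumoto, and T. Uyematsu, ``Secret key agreement by reliability information of signals in Gaussian Maurer's model,'' in \emph{Proc. IEEE ISIT}, 2008.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
\bibitem{pp} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' arXiv:0903.1945.
\bibitem{df} P. Diaconis and D. Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, vol. 12, no. 3, 1984.
\bibitem{cl} M. G. Crandall and P.-L. Lions, ``Two approximations of solutions of Hamilton--Jacobi equations,'' \emph{Math. Comp.}, vol. 43, 1984.
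\bibitem{han} T. S. Han, \emph{Information-Spectrum Methods in Information Theory}. Springer, 2003.
\bibitem{meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\bibitem{gwsv} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 4, 2011.
\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.
\bibitem{hayashi} M. Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 4, 2006.
\end{thebibliography}

\end{document}
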